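# The Price of Forgetting in Sliding-Window Submodular Maximization with Multi-Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A sliding window is meant to make old data irrelevant. Yet the known small-memory algorithms for submodular maximization subject to a $d$-knapsack constraint (SMDK) keep computing with expired elements. We ask what can be achieved when the answer must not depend on expired elements, and we settle the question up to constant factors for every fixed $d$. With window size $W$ and memory $W^{1/R}$, the optimal approximation ratio is $\Theta(\log R/R)$. Thus a constant ratio requires polynomial memory, and polylogarithmic memory gives $\Theta((\log\log W)^2/\log W)$. Our algorithm is deterministic, runs in polynomial time, and keeps its entire state independent of expired data. The matching lower bound holds in the value oracle model for randomized algorithms and a cardinality constraint, even if only the output is required to forget. We also determine the optimal ratio when forgetting may be delayed.

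## 1 Introduction

Submodular maximization (SM) is a standard way to select representatives from streams of posts, clicks and other user records. Knapsack constraints express the budgets of the selection, and a sliding window restricts it to the $W$ latest records. Wang, Li and Tan [19] combined the two. Their algorithm KnapWindow has a constant approximation ratio for every fixed number $d$ of knapsacks, and its memory bound does not involve $W$.

KnapWindow never returns an expired element, but it relies on such elements in two ways. First, it deliberately keeps one expired checkpoint running. Second, it decides which checkpoints to delete by comparing them with older ones. A record can therefore influence the summary after it has left the window. This matters when the window represents a retention period, or when two servers with the same recent data should publish the same summary.

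Is this reliance necessary? Call an algorithm *forgetful* if the distribution of its answer is determined by the active window and the clock. Storing the whole window gives a forgetful algorithm, so the question concerns the trade-off between memory and quality.

Our contributions are listed below. Here $\delta$ bounds the largest cost and $D=d/(1-\min\{\delta,1/2\})\le 2d$. The notation $\tilde O$ hides logarithms and factors polynomial in $1/\varepsilon$ and in the inverse of the smallest cost.

- We give a forgetful algorithm, KnapForget, with ratio $(1-\varepsilon)/(r-1+D)$ and memory $\tilde O(W^{1/r})$ for every integer $r\ge2$. For $r=2$ it attains the append-only ratios of both [19] and [20] over sliding windows. (Section 4)
- The linear loss in $r$ is not optimal. KnapForgetOpt has ratio $\Omega(\log r/r)$ for fixed $d$, again with memory $\tilde O(W^{1/r})$. (Section 5)
- We prove a matching lower bound. It implies that the answers of KnapWindow depend on expired elements, and that no repair can preserve both a constant ratio and subpolynomial memory. If elements may be remembered for $G$ further steps, the same trade-off holds with $W/(G+1)$ in place of $W$. (Section 6)

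## 2 Related Work

**SM in data streams.** Threshold algorithms [1, 13] achieve $1/2-\varepsilon$ under a cardinality constraint, which is optimal [8, 16]. Hajiaghayi, Mittal and Monemizadeh [9] recently obtained this ratio for one knapsack. For $d$ knapsacks, Yu, Xu and Cui [20] achieve $1/(1+2d)-\varepsilon$, and KnapStream [19] achieves $(1-\varepsilon)(1-\min\{\delta,1/2\})/(1+d)$. Our acceptance rule is the density threshold of these two papers.

**SM over sliding windows.** Building on smooth histograms [4], Chen, Nguyen and Zhang [5] and Epasto et al. [7] obtain constant ratios under a cardinality constraint. KnapWindow [19] handles $d$ knapsacks at about half the ratio of KnapStream. All three select checkpoints using data that later expires. Epasto et al. also obtain $1/2-\varepsilon$ with memory $\tilde O(\sqrt W)$, by scanning a block backward and then continuing forward. The lowest level of KnapForget is their construction, adapted to knapsacks. Hierarchical merging goes back to Bentley and Saxe [2], and Braverman et al. [3] apply it in reverse time order to sliding windows. Our new algorithmic ingredient is the merge rule of Section 5.

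**Forgetting.** History independence was introduced for data structures [14, 15], and Cohen et al. [6] connect it to data deletion. Immorlica et al. [11] study estimation under limited retention, and Pavan et al. [17] study frequency moments with explicit forget requests. Kaplan et al. [12] obtain private retroactive algorithms for windows by sampling from the surviving points. These works do not treat SM.

**Lower bound techniques.** Hiding useful elements among indistinguishable ones is standard in streaming SM [8, 10, 16]. Perturbing a smooth function to make it exactly symmetric on a region follows the idea of Vondrák [18]. Such hiding cannot by itself exclude a constant ratio, since KnapWindow has one. We apply it repeatedly and use forgetfulness to replace the expired past between applications.

## 3 Preliminaries

We first state the problem, then define forgetting, and finally describe the operation on which our algorithms are built. Logarithms are to base 2 unless indicated otherwise.

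### 3.1 SMDK over Sliding Windows

Elements $v_1,v_2,\dots$ arrive one at a time and are named by their indices. The objective $f$ is monotone and submodular, with $f(\emptyset)=0$. Write $\Delta_f(X|S)=f(X\cup S)-f(S)$.

Each element has costs $c_1(v),\dots,c_d(v)\in[\gamma,\delta]\subseteq(0,1]$. A set is *feasible* if its total cost in each knapsack is at most 1. Put $c(v)=\max_j c_j(v)$ and $c(S)=\sum_{v\in S}c(v)$. A set with $c(S)\le1$ is feasible, and every feasible set has $c(S)\le d$.

The active window is $A_t=\{v_s,\dots,v_t\}$, where $s=\max(1,t-W+1)$. The largest value of a feasible subset of $A_t$ is $\mathrm{OPT}[A_t]$. We assume that nonzero window optima lie in $[1,\theta]$, and that $\theta$ and $\delta$ are known. The choice $\delta=1$ is always allowed.

An algorithm has *memory* $M$ if it stores at most $M$ elements at the end of each step. It may evaluate $f$ on any set of stored or currently arriving elements, and it cannot recover a discarded element. At the end of step $t$ it outputs a feasible set of stored elements of $A_t$. It has *ratio* $\alpha$ if this set has expected value at least $\alpha\,\mathrm{OPT}[A_t]$ for every instance and every $t$. Our lower bound allows unlimited computation and unlimited additional state.

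### 3.2 Forgetful Algorithms

Two instances *agree* on a set of indices if the corresponding elements have the same costs and the two objectives coincide on all subsets of these elements.

**Definition 1.** An algorithm is *forgetful with delay $G$* if, for every $t$, its output at time $t$ has the same distribution on any two instances that agree on the last $W+G$ indices up to $t$. It is *strongly forgetful* if the same holds for its entire state. The delay is 0 unless stated otherwise.

**Definition 2.** For $\lambda\ge1$ and $\eta\ge0$, an algorithm is *$(\lambda,\eta)$-forgetful* if its outputs $S,S'$ on any two such instances satisfy $\Pr[S\in\mathcal E]\le\lambda\Pr[S'\in\mathcal E]+\eta$ for every event $\mathcal E$.

### 3.3 Offers and Witnesses

Fix a target value $\rho>0$. Table 1 collects the notation.

**Table 1: Frequently Used Notations**

| Notation | Description |
|---|---|
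| $\bar\delta,\ D$ | $\bar\delta=\min\{\delta,1/2\}$ and $D=d/(1-\bar\delta)$ |
| $\tau_i$ | the threshold $2^i\rho/(1-\bar\delta)$ |
| $S$ is *light* | $\tau_0c(S)\le f(S)<\rho$ |
| $S$ *$\tau$-covers* $v$ | $f(S\cup\{v\})-f(S)<\tau c(v)$ |
| *witness* | a feasible set of value at least $\rho$ |

A set covers its own members, and covering is inherited by supersets.

To *offer* $v$ to a light set $S$ at a threshold $\tau\ge\tau_0$ means the following.

1. If $S$ already $\tau$-covers $v$, do nothing.
2. Otherwise, if $f(S\cup\{v\})<\rho$, add $v$ to $S$.
3. Otherwise, *report* $S\cup\{v\}$ if $c(v)\le\bar\delta$, and report $\{v\}$ if $c(v)>\bar\delta$.

**Lemma 1.** *(a) Offers keep sets light, light sets have fewer than $1/\gamma$ elements, and every reported set is a witness. (b) If $U$ $\tau$-covers every element of $A_t$, then $\mathrm{OPT}[A_t]\le f(U)+\tau d$.*

*Proof.* An added element contributes at least $\tau_0c(v)$, so lightness is preserved. A light set has $c(S)<\rho/\tau_0=1-\bar\delta$. This bounds its size and shows that $S\cup\{v\}$ is feasible when $c(v)\le\bar\delta$. If an uncovered $v$ has $c(v)>\bar\delta$, then $\bar\delta=1/2$ and $f(\{v\})\ge\tau_0c(v)>\rho$.

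For (b), every feasible $O\subseteq A_t$ satisfies $f(O)\le f(U)+\sum_{v\in O}\Delta_f(v|U)\le f(U)+\tau d$. ∎

## 4 The Forgetful Sliding Window Algorithm

We describe KnapForget in Section 4.1 and analyze it in Section 4.2.

### 4.1 The Algorithmic Description

Choose an integer $m$ with $2\le m<W$. Let $r=\lceil\log_mW\rceil$ and $h=r-1$, so that $m^h<W\le m^{h+1}$. A *level-$j$ block* consists of $m^j$ consecutive indices ending at a multiple of $m^j$.

For each target $\rho$ the algorithm keeps three kinds of *records*. Every record has a *stamp* $x$ and contains only elements of index at least $x$.

- **Buffered elements.** These are the elements of the current level-1 block, each stamped with its index.
- **Runs.** A level-$j$ run, for $1\le j\le h$, is a light set created at a time $b$ divisible by $m^j$. It is offered $v_{b+1},v_{b+2},\dots$. If $j<h$, it *finishes* at the least multiple of $m^{j+1}$ that is at least $b$. Level-$h$ runs never finish. A run that reports a witness passes its stamp to the witness and is deleted.
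- **The register.** It holds the reported witness with the largest stamp. Ties are broken lexicographically by index sets.

All offers in Algorithm 1 use the threshold $\tau=\tau_0$.

```
Algorithm 1  KnapForget (one target ρ)
 1: create an empty level-h run with stamp 1
 2: for t = 1, 2, ... do
 3:    delete all records with stamp less than t − W + 1
 4:    offer v_t to every run, and put v_t in the buffer
 5:    for each j in 1..h such that m^j divides t do
 6:       create an empty level-j run with stamp t + 1
 7:    if m divides t then
 8:       S ← ∅
 9:       for x = t, t − 1, ..., t − m + 1 do
10:          offer v_x to S
11:          if a witness is reported, stamp it x and leave this loop
12:          if v_x was added, create a level-1 run equal to S with stamp x
13:       empty the buffer
14:    delete all finished runs
```

Let $K=r-1+D$ and $0<\varepsilon<1$. We execute Algorithm 1 for every integer power $\rho$ of $1+\varepsilon$ in $[1/((1+\varepsilon)K),\theta]$. The output is the witness of the largest target whose register is nonempty, or $\emptyset$ if there is none.

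### 4.2 Theoretical Analysis

We first show that a record never depends on data older than its stamp (Lemma 2). We then show that an empty register certifies a small optimum (Lemma 3). Theorem 1 combines these facts.

**Lemma 2.** *For all $x$ and $t$, the records with stamps at least $x$ at the end of step $t$ are determined by $t$ and the restriction of the instance to $v_x,\dots,v_t$.*

*Proof.* Fix $x$ and use induction on $t$. Before step $x$, the only such records are empty runs created according to the clock. In a later step, the effect of an offer to a run depends only on that run and on $v_t$. The backward scan creates a record with stamp $y\ge x$ after examining only elements of index at least $y$. A witness is displaced from the register, or refused by it, only because of a witness whose stamp is at least as large. All remaining deletions are scheduled by the clock. ∎

For $t\ge W$ and $1\le j\le h$, let $b_j$ be the least multiple of $m^j$ with $b_j\ge s$. Then $b_1\le\dots\le b_h\le t$. Put $b_{h+1}=t$.

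Let $S_1$ be the level-1 run created at time $b_1$ whose stamp is least among those at least $s$. For $2\le j\le h$, let $S_j$ be the level-$j$ run created at time $b_j$. We identify each $S_j$ with its content at time $b_{j+1}$.

**Lemma 3.** *If $t\ge W$ and the register is empty at the end of step $t$, then no witness with stamp at least $s$ has been reported, and $S_1\cup\dots\cup S_h$ $\tau$-covers $A_t$.*

*Proof.* Such a witness would still be in the register, or would have been replaced by one with a stamp at least as large. So none was reported, and every $S_j$ survives until time $b_{j+1}$.

For the same reason, the scan at time $b_1$ processes $v_s$ without a report. Its set at that moment is the initial content of $S_1$. Hence $S_1$ covers the indices in $[s,b_1]$, and by the subsequent offers also those in $(b_1,b_2]$. For $j\ge2$, the set $S_j$ covers the indices in $(b_j,b_{j+1}]$. These intervals exhaust the window. ∎

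**Theorem 1.** *KnapForget is deterministic and strongly forgetful, and has ratio $(1-\varepsilon)/(r-1+D)$. For each of its $O(\varepsilon^{-1}\log(K\theta))$ targets, it stores $O(m\gamma^{-1}(r+\gamma^{-1}))$ elements and makes $O(m(r+\gamma^{-1}))$ function calls per step.*

*Proof.* Every surviving record has stamp at least $s$. Lemma 2 with $x=s$ therefore gives strong forgetfulness.

Suppose the register of $\rho$ is empty. If $t\ge W$, Lemmas 1 and 3 give
$$\mathrm{OPT}[A_t]\le\sum_{j=1}^h f(S_j)+\tau_0d<(h+D)\rho=K\rho .$$
If $t<W$, the run of Line 1 covers the window, and the same bound follows. When $\mathrm{OPT}[A_t]>0$, some target satisfies $\mathrm{OPT}[A_t]/(1+\varepsilon)\le K\rho\le\mathrm{OPT}[A_t]$. Its register must be nonempty, which proves the ratio.

The live runs of any level were created at no more than $m+1$ distinct times. Each time contributes at most $1+1/\gamma$ runs of level 1 and one run of each higher level. The scan makes at most $m$ offers. The complexity bounds follow from Lemma 1(a). ∎

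## 5 The Optimized Algorithm

The proof of Theorem 1 pays $\rho$ for each of $S_1,\dots,S_h$. In this section we merge finished runs so that each additional level costs only $O(\rho/\log r)$.

### 5.1 The Algorithmic Description

Fix an integer $L$ with $1\le L\le r$. KnapForgetOpt executes Algorithm 1 at the higher threshold $\tau=\tau_L$. Every run $S$ then satisfies
$$\tau_Lc(S)\le f(S)<\rho. \tag{1}$$

**Ladders.** A *ladder* is a tuple $Y=(Y_0,\dots,Y_L)$ of light sets, called *rungs*. The *profit* of rung $i$ is $\Phi_i=f(Y_i)-\tau_ic(Y_i)$. Given a pool $Q$ of elements, two moves are available.

- **Grow.** If $Y_i$ does not $2\tau_i$-cover some $v\in Q$, offer $v$ to $Y_i$ at threshold $2\tau_i$.
- **Copy.** If $i\ge1$ and $\Phi_{i-1}<\Phi_i+\tau_ic(Y_i)/4$, replace $Y_{i-1}$ by $Y_i$.

The ladder is *stable* for $Q$ if no move applies. Replacing $Y_i$ by a set that $2\tau_i$-covers it loses at most $2\tau_ic(Y_i)$ in value. The purpose of Copy is to make these losses sum to $O(\rho)$ over all rungs.

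**Merging.** Just before Line 14, we merge every block of level $j\in[2,h]$ that ends at time $t$, in increasing order of level. The *inputs* of a level-$j$ block are the surviving level-$(j-1)$ runs created during it, all of which have just finished, and any ladders saved by its level-$(j-1)$ sub-blocks. Saved ladders are records.

```
Algorithm 2  Merge (one level-j block)
 1: Q ← ∅ and Y ← (∅, ..., ∅)
 2: for each stamp x of an input, in decreasing order, do
 3:    add to Q all elements of the inputs with stamp x
 4:    while Y is not stable for Q do
 5:       make the lexicographically first applicable move
 6:       if a witness is reported, stamp it x and go to Line 8
 7:    if Y changed and j < h, save a copy of Y with stamp x
 8: delete Q, Y and the inputs
```

Targets and outputs are chosen as before, now with
$$K=2+12(r-2)/L+2^LD .$$

### 5.2 Theoretical Analysis

Lemma 4 bounds the work and the loss of one merge. Theorem 2 adds up the losses along the blocks that contain the start of the window.

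**Lemma 4.** *A merge changes its ladder at most $4/\gamma$ times, and the ladder always has at most $2/\gamma$ elements. Whenever the ladder is stable, each $Y_i$ $2\tau_i$-covers $Q$, and*
$$\sum_{i=1}^L\tau_ic(Y_i)<4\rho. \tag{2}$$

*Proof.* Profits start at 0. We claim that a move changing rung $i$ raises $\Phi_i$ by at least $\tau_i\gamma/2$, so that profits stay nonnegative.

Grow raises $\Phi_i$ by at least $2\tau_ic(v)-\tau_ic(v)\ge\tau_i\gamma$. Copy cannot apply with $Y_i=\emptyset$, since its condition would read $\Phi_{i-1}<0$. It sets $\Phi_{i-1}$ to $\Phi_i+\tau_ic(Y_i)/2$, an increase of more than $\tau_ic(Y_i)/4\ge\tau_{i-1}\gamma/2$. This proves the claim.

Since $\Phi_i<\rho$ and $\tau_i\ge2^i\rho$, rung $i$ changes at most $2^{1-i}/\gamma$ times. Since $\Phi_i\ge0$, it has at most $2^{-i}/\gamma$ elements. Summing over $i$ gives the first two bounds.

In a stable ladder, the covering property holds because Grow does not apply. Because Copy does not apply, $\tau_ic(Y_i)\le4(\Phi_{i-1}-\Phi_i)$ for all $i\ge1$. These inequalities telescope to (2). ∎

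**Theorem 2.** *KnapForgetOpt is deterministic and strongly forgetful, and has ratio $(1-\varepsilon)/K$. For each of its $O(\varepsilon^{-1}\log(K\theta))$ targets, it stores $O(rm\gamma^{-2})$ elements and makes $O(rm\gamma^{-3})$ amortized function calls per step. For a suitable $L$,*
$$K=O\!\left(d+\frac{r}{\log(2+r/d)}\right).$$

*Proof.* **Forgetting.** A record produced by a merge with stamp $x$ depends only on inputs with stamps at least $x$. Hence Lemma 2 remains valid.

**Ratio.** As in Theorem 1, it suffices to show that an empty register implies $\mathrm{OPT}[A_t]<K\rho$. For $t<W$ the initial run gives this, so let $t\ge W$. Lemma 3 applies unchanged.

For $2\le j\le h$, consider the merge at time $b_j$ of the level-$j$ block containing $s$. Let $Y^j$ be its ladder after all stamps at least $s$ have been processed. No witness with such a stamp is reported, so this point is reached and $Y^j$ is stable. Let $Y^1$ be the empty ladder.

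For $j<h$, the ladder $Y^j$ is either empty or saved with a stamp at least $s$. The run $S_j$ also has a stamp at least $s$. Consequently, the pool for which $Y^{j+1}$ is stable contains $S_j$ and every rung of $Y^j$.

Put $U_j=S_1\cup\dots\cup S_j$ and $U_0=\emptyset$. Monotonicity and submodularity give $\Delta_f(X|Z)\le\Delta_f(X|P)+\Delta_f(P|Z)$ for all sets $X,P,Z$. Thus, for every rung $i$ and every $1\le j<h$,
$$
\begin{aligned}
\Delta_f(U_j|Y_i^{j+1})&\le\Delta_f(U_{j-1}|Y_i^j)+\Delta_f(Y_i^j|Y_i^{j+1})+\Delta_f(S_j|Y_i^{j+1})\\
&\le\Delta_f(U_{j-1}|Y_i^j)+2\tau_i\big(c(Y_i^j)+c(S_j)\big).
\end{aligned}
$$
Both $S_h$ and $Y_i^h$ are light. Therefore
$$f(U_h)\le f(S_h)+f(Y_i^h)+\Delta_f(U_{h-1}|Y_i^h)<2\rho+\sum_{j=1}^{h-1}2\tau_i\big(c(Y_i^j)+c(S_j)\big).$$

Now average over $i=1,\dots,L$. For each $j$, inequality (2) gives $\sum_i2\tau_ic(Y_i^j)<8\rho$, and (1) gives $\sum_i2\tau_ic(S_j)<4\rho$. Hence $f(U_h)<(2+12(h-1)/L)\rho$. Lemma 1(b) adds $\tau_Ld=2^LD\rho$, for a total of $K\rho$.

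**Complexity.** At each level, at most $m$ merged blocks await the merge of their parent. Each holds $O(\gamma^{-2})$ elements by Lemma 4. Together with the count in Theorem 1, this gives the memory bound.

A pool has $O(m\gamma^{-2})$ elements. Each is tested against $L+1$ rungs on entry, and against one rung after each change of the ladder. A merge thus makes $O((L+\gamma^{-1})m\gamma^{-2})$ calls, and there are $O(1)$ merges per step on average.

**Choice of $L$.** Take $L=\max\{1,\lfloor\frac12\log(r/d)\rfloor\}$. Then $L=\Omega(\log(2+r/d))$ and $2^LD=O(d+\sqrt{rd})$, which gives the stated bound on $K$. ∎

### 5.3 Discussion: Delayed Forgetting

A retention policy may allow a grace period after expiry. Such a period lets us remove the lowest levels of the hierarchy.

A *restarting scan* holds a light set $S$ and a stamp $y$, and offers each arriving $v_t$ to $S$ at threshold $\tau$. If a witness is reported, it receives stamp $y$. The scan then resets $(S,y)$ to $(\emptyset,t)$ and offers $v_t$ again. If this offer also reports a witness, that witness receives stamp $t$, and the scan resets to $(\emptyset,t+1)$.

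**Theorem 3.** *Let $1\le G\le W$. Theorems 1 and 2 hold for strong forgetfulness with delay $G$, with $r=2+\lfloor\log_m(W/G)\rfloor$ and with ratio $(1-\varepsilon)/(K+2)$.*

*Proof.* Replace the block length $m^j$ by $Gm^{j-1}$ throughout, and choose targets using $K+2$. The top-level blocks have length between $W/m$ and $W$. Remove the buffer and the backward scan, so that all runs start empty. Instead, execute a fresh restarting scan in every level-1 block, starting from the empty set stamped with the first index of the block.

Lemma 2 now holds whenever $x$ is the first index of a level-1 block. The block containing $s$ begins after $s-G$, which gives forgetfulness with delay $G$.

Suppose the register is empty and $t\ge W$. The scan of that block reports at most once during steps $s,\dots,b_1$, because a second report would have a stamp at least $s$. Its set just before the report, if there is one, and its final set together cover $[s,b_1]$. The runs $S_1,\dots,S_h$ cover $(b_1,t]$. The two extra light sets add less than $2\rho$ to the bound on the optimum. The rest of both proofs is unchanged. ∎

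If forgetting is not required, one restarting scan over the whole stream suffices, with only the register subject to expiry. The same argument gives ratio $(1-\varepsilon)/(2+D)$ with $O(1/\gamma)$ elements per target. For small costs, this improves the $1/(2+2d)$ of KnapWindow to $1/(2+d)$, and it extends the $1/3$ of [7].

## 6 The Lower Bound

We construct the hard objective in Section 6.1, prove the lower bound in Section 6.2, and combine it with our algorithms in Section 6.3.

### 6.1 The Objective Function

Elements will have *types* $1,\dots,r$. Consecutive types must be exactly interchangeable when no other type is present. Nevertheless, one element of each type must be worth much more than $r$ elements of one type. Let $x(S)$ be the vector of type counts of $S$.

**Lemma 5.** *For every $r\ge2$ there are a function $F:\mathbb R_{\ge0}^r\to\mathbb R_{\ge0}$ and an increasing function $g$ with $g(n)\le1+7\ln(1+n)$ such that:*

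*(a) for every assignment of types, $S\mapsto F(x(S))$ is monotone and submodular, and $F(0)=0$;*

*(b) $F(x)=g(x_j+x_{j+1})$ whenever $x$ is supported on $\{j,j+1\}$;*

*(c) $F(1,\dots,1)\ge r/2$.*

*Proof.* Let $q=3/4$ and $\varphi(z)=z/(1+z)$. For $p\in\mathbb Z$ put $w_i=q^{|p-i|}$ and
$$u=1+\sum_{i=1}^rw_ix_i,\qquad u_j'=u+(w_j-w_{j+1})x_{j+1},\qquad u_j''=u+(w_{j+1}-w_j)x_j .$$
Define
$$T_p(x)=1-\frac1u-\sum_{j=1}^{r-1}\frac{(w_j-w_{j+1})^2x_jx_{j+1}}{u\,u_j'\,u_j''},\qquad F=\sum_{p\in\mathbb Z}T_p,\qquad g(n)=\sum_{p\in\mathbb Z}\varphi(q^{|p|}n).$$
Comparison with an integral gives $g(n)\le1+2\ln(1+n)/\ln(4/3)\le1+7\ln(1+n)$.

**(a)** Fix $p$ and change variables to $z_i=w_ix_i$. Since $w_{j+1}/w_j\in\{q,1/q\}$ and $(1-q)^2/q=1/12$,
$$T_p=1-\frac1u-\frac{E}{12},\qquad E=\sum_jz_jz_{j+1}H_j,\qquad H_j=\frac1{u\,u_j'\,u_j''}.$$
Each of $u,u_j',u_j''$ is affine in $z$, with constant term 1 and slopes in $[q,1/q]$. Each is therefore at least $qu$. For all $i$ and $l$, possibly equal, it follows that
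$$H_j\le q^{-2}u^{-3},\qquad -3q^{-4}u^{-4}\le\partial_iH_j\le0,\qquad \partial_i\partial_lH_j\ge0 .$$
The derivatives of $z_jz_{j+1}$ are nonnegative, and $\sum_j\partial_i(z_jz_{j+1})\le u$. By the product rule,
$$\partial_iE\le q^{-2}u^{-2},\qquad\partial_i\partial_lE\ge-6q^{-4}u^{-3}.$$
Hence
$$\partial_iT_p\ge\Big(1-\frac4{27}\Big)u^{-2}>0,\qquad\partial_i\partial_lT_p\le\Big(-2+\frac{128}{81}\Big)u^{-3}<0 .$$
So $T_p(x(S))$ is monotone and submodular. Also $T_p(0)=0$ and $0\le T_p(x)\le\sum_iq^{|p-i|}x_i$. The series for $F$ thus converges and inherits these properties.

**(b)** Let $x$ be supported on $\{j,j+1\}$, with $n=x_j+x_{j+1}>0$. Only the $j$-th term of the sum in $T_p$ can be nonzero. We have $u_j'=1+w_jn$ and $u_j''=1+w_{j+1}n$. With $\mu=x_j/n$, we also have $u=\mu u_j'+(1-\mu)u_j''$. Therefore
$$\frac{\mu}{u_j'}+\frac{1-\mu}{u_j''}-\frac1u=\frac{\mu(1-\mu)(u_j'-u_j'')^2}{u\,u_j'\,u_j''}=\frac{(w_j-w_{j+1})^2x_jx_{j+1}}{u\,u_j'\,u_j''}.$$
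This shows that $T_p(x)=\mu\varphi(w_jn)+(1-\mu)\varphi(w_{j+1}n)$. Summing over $p\in\mathbb Z$ gives $\mu g(n)+(1-\mu)g(n)=g(n)$.

**(c)** For $1\le p\le r$, the function $T_p$ equals $1/2$ at the $p$-th unit vector. By monotonicity, $T_p(1,\dots,1)\ge1/2$. The other terms of $F$ are nonnegative. ∎

### 6.2 Theoretical Analysis

We divide the window into $r$ layers of geometrically increasing length, the oldest being the shortest, and give layer $j$ type $j$. If the expired past has type 2, the algorithm cannot notice layer 1, and it probably discards that layer before type 3 appears. Changing layer 1 to type 2 then barely affects the output. We next give the past type 3 and repeat. Forgetfulness allows each replacement of the past.

**Theorem 4.** *Let $r,m\ge2$ and $G\ge0$ be integers with $(G+1)m^{r-1}\le W+G$. Under the cardinality constraint $|S|\le r$, every randomized algorithm with memory $M$ that is $(\lambda,\eta)$-forgetful with delay $G$ has ratio at most*
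$$\frac{2+14\ln(1+r)}{r}+r\lambda^{r-1}\Big(\eta+\frac{2M}{m-1}\Big).$$
*This holds with $\gamma=\delta=1/r$ and $\theta=r$.*

*Proof.* Let $N=W+G$. Put $n_0=0$, $n_j=(G+1)m^{j-1}$ for $1\le j<r$, and $n_r=N$. Then $n_j\ge mn_{j-1}$ for $2\le j\le r$.

All streams have length $2N$, and all costs are $1/r$. Choose an offset $\sigma$ uniformly from $\{1,\dots,N\}$, and consider the output at time $t=\sigma+N$. *Layer $j$* consists of the indices in $(\sigma+n_{j-1},\sigma+n_j]$. The layers partition the last $W+G$ indices, and each layer contains an active element.

For $a,b\in\{1,\dots,r\}$, the instance $I_\sigma(a,b)$ has objective $F(x(S))$ with the following types:

- indices at most $\sigma$ have type $a$;
- indices in layer $j$ have type $\max(j,b)$;
- indices after $t$ have type $r$.

Every singleton has value $g(1)$. Dividing by this number places all window optima in $[1,r]$ and does not affect ratios.

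Let $P(a,b)$ be the probability, over $\sigma$ and the algorithm's coins, that the output on $I_\sigma(a,b)$ at time $t$ meets one of layers $1,\dots,r-1$. Put $\pi=2M/(m-1)$.

**Step 1: short layers are discarded.** The instance $I_\sigma(r,r)$ has objective $g(|S|)$ and does not depend on $\sigma$. Call the execution on it the *reference execution*. For $2\le j\le r$, let $\mathcal B_j$ be the event that this execution stores an element of layers $1,\dots,j-1$ at the end of step $\sigma+n_j$. We claim that $\Pr[\mathcal B_j]\le\pi$.

Fix the coins. An element causing $\mathcal B_j$ is stored for at least $n_j-n_{j-1}$ steps. Over the whole stream, at most $2NM/(n_j-n_{j-1})$ elements are stored that long. Each of them lies in layers $1,\dots,j-1$ for at most $n_{j-1}$ offsets. Hence
$$\Pr[\mathcal B_j]\le\frac{2Mn_{j-1}}{n_j-n_{j-1}}\le\pi .$$
In particular, $P(r,r)\le\pi$.

**Step 2: changing the window.** Let $2\le j\le r$, and run the algorithm on $I_\sigma(j,j-1)$ and $I_\sigma(j,j)$ with the same coins. Up to time $\sigma+n_j$, both instances contain only types $j-1$ and $j$. By Lemma 5(b), both executions coincide with the reference execution until then.

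The two instances differ only in the types of layers $1,\dots,j-1$. Unless $\mathcal B_j$ occurs, all elements of these layers have been discarded by that time. Every later query then has the same answer in both executions, so the outputs are equal. Thus
$$P(j,j-1)\le P(j,j)+\pi .$$

**Step 3: changing the past.** For each $\sigma$, the instances $I_\sigma(j-1,j-1)$ and $I_\sigma(j,j-1)$ agree on the last $W+G$ indices up to $t$. Applying Definition 2 and averaging over $\sigma$ gives
$$P(j-1,j-1)\le\lambda P(j,j-1)+\eta\le\lambda\big(P(j,j)+\pi\big)+\eta .$$
By induction, $P(r-i,r-i)\le(i+1)\lambda^i(\pi+\eta)$. Hence $P(1,1)\le r\lambda^{r-1}(\pi+\eta)$.

**Step 4: the ratio.** On $I_\sigma(1,1)$ the window contains every type, so $\mathrm{OPT}[A_t]\ge r/2$ by Lemma 5(c). An output contained in layer $r$ has value at most $g(r)$. Any other output has value at most $\mathrm{OPT}[A_t]$. The ratio averaged over $\sigma$ is therefore at most $2g(r)/r+P(1,1)$, and for some fixed $\sigma$ it is no larger. ∎

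### 6.3 Summary

The upper and lower bounds give our main result.

**Theorem 5.** *Fix $d$, and let $W$ be sufficiently large. Consider instances with costs in $[\gamma,1]$ and nonzero window optima in $[1,\theta]$, where $1/\gamma\ge\log W$ and $\theta\ge\log W$. Let $M\ge(\gamma^{-1}\log\theta)^4$ and $G\ge0$ be integers such that*
$$R=\frac{\log\big(W/(G+1)\big)}{\log M}\ge2 .$$
*The optimal ratio of an algorithm with memory $M$ that is forgetful with delay $G$ is $\Theta(\log R/R)$. The same is true for deterministic, strongly forgetful algorithms.*

*Proof.* For the algorithm, use KnapForgetOpt with $m=\lceil M^{1/8}\rceil$ and $\varepsilon=1/2$, modified as in Theorem 3 if $G\ge1$. Then $r=O(R)$, so the ratio is $\Omega(\log R/R)$. Since $R\le\log W\le\min\{1/\gamma,\theta\}$, the memory is $O(M^{1/8}\gamma^{-3}\log\theta)=O(M^{7/8})$. This is at most $M$ for large $W$.

For the lower bound, apply Theorem 4 with $d$ identical knapsacks, $m=M^2$, $r=\lfloor R/2\rfloor+1$, $\lambda=1$ and $\eta=0$. Its hypothesis holds because $(G+1)m^{r-1}\le(G+1)M^R=W$. Since $r\le\log W$, the hard instances belong to the stated class, and $r^2\le M$. The second term in Theorem 4 is then at most $4r/M\le4/r$. ∎

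In particular, when $G=0$ and $M$ is polylogarithmic in $W$, the optimal ratio in Theorem 5 is $\Theta((\log\log W)^2/\log W)$. Approximate forgetting does not restore a constant ratio.

**Corollary 1.** *Suppose that for every fixed cardinality bound, and every fixed $\theta$, an algorithm uses memory $W^{o(1)}$ and has ratio at least an absolute constant $\alpha>0$. Then it is neither $(W^{o(1)},0)$-forgetful nor $(O(1),o(1))$-forgetful, even with delay $W^{1-\Omega(1)}$.*

*Proof.* Fix $r$ so that the first term in Theorem 4 is below $\alpha/2$. Take $m=\lfloor(W/(G+1))^{1/(r-1)}\rfloor=W^{\Omega(1)}$. Under either notion of forgetting, the second term tends to 0 as $W$ grows, a contradiction. ∎

The corollary applies to KnapWindow and to the $(1/3-\varepsilon)$-approximation of [7]. In contrast, by Theorem 3, a delay of $W/\mathrm{polylog}\,W$ permits a constant ratio with polylogarithmic memory.

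## 7 Conclusion

We determined how well SMDK can be approximated over a sliding window when expired data may not influence the answer. For fixed $d$ and memory $W^{1/R}$, the optimal ratio is $\Theta(\log R/R)$, whether forgetting is required of the whole state or only of the output. Some dependence on expired elements is therefore essential to the guarantee of KnapWindow.

Our bounds are asymptotic, and they do not determine the joint dependence on $d$ and $R$. The lower bound also concerns general objectives given by a value oracle. Whether explicit objectives, such as the log-determinant function used in [19], pay the same price is not settled here.

## References

[1] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, 2014.

[2] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

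[3] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. In *FOCS*, 2020.

[4] V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. In *FOCS*, 2007.

[5] J. Chen, H. L. Nguyen, and Q. Zhang. Submodular maximization over sliding windows. arXiv preprint, 2016.

[6] A. Cohen, A. Smith, M. Swanberg, and P. N. Vasudevan. Control, confidentiality, and the right to be forgotten. arXiv:2210.07876, 2022.

[7] A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Submodular optimization over sliding windows. In *WWW*, 2017.

[8] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM*, 2023.

[9] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

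[10] C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. *SIAM Journal on Discrete Mathematics*, 2022.

[11] N. Immorlica, B. Lucier, M. Mobius, and J. Siderius. Online algorithms with limited data retention. In *FORC*, 2024.

[12] H. Kaplan, R. Kohen, Y. Mansour, K. Nissim, and U. Stemmer. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.

[13] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. *ACM Transactions on Parallel Computing*, 2015.

[14] D. Micciancio. Oblivious data structures: Applications to cryptography. In *STOC*, 1997.

[15] M. Naor and V. Teague. Anti-persistence: History independent data structures. In *STOC*, 2001.

[16] A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, and O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. In *ICML*, 2018.

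[17] A. Pavan, S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. On the feasibility of forgetting in data streams. In *PODS*, 2024.

[18] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

[19] Y. Wang, Y. Li, and K.-L. Tan. Efficient streaming algorithms for submodular maximization with multi-knapsack constraints. Preprint, June 2017.

[20] Q. Yu, E. L. Xu, and S. Cui. Submodular maximization with multi-knapsack constraints and its applications in scientific literature recommendations. In *GlobalSIP*, 2016.
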